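\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\regret}{\mathit{regret}}
\newcommand{\best}{\mathit{best}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Contextual Bandit Learning with the Easiest Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In realizable contextual bandits, many classes of reward predictors (regressors) induce the same policies, and some are much easier to learn than others. We ask how easy the easiest class is, when it must be fixed before the truth is chosen and each regressor must prefer its policy by a margin. For atomless context distributions we determine the answer up to a universal constant, for every horizon and every totally bounded policy class. Over an infinite horizon, the least possible regret is the margin times the \emph{squared Gaussian width} of the policy class. Constant regret is therefore possible exactly when this width is finite. The upper bound comes from adding an action-independent offset to each regressor, and its algorithm never explores. The lower bound holds for every regressor class with a margin and every context distribution. Finally, one regressor class can give constant regret for all context distributions at once if and only if the policies have finite Littlestone dimension.
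\end{abstract}

\section{Introduction}

A contextual bandit learner is shown a context $x$, picks one of $K$ actions, and is told the reward of that action alone. In the realizable version of the problem it is also given a class $F$ of \emph{regressors}, one of which, $f^*$, equals the expected reward. Each $f\in F$ has a greedy policy $\pi_f(x)=\argmax_a f(x,a)$. We write $\Pi_F$ for the set of these policies and measure regret against $\pi_{f^*}$.

The worst case is well understood. \citet{ADKLS12} showed that with $N$ regressors the regret over $T$ rounds is $\sqrt{KT\ln N}$, up to factors logarithmic in $K$ and $T$, and oracle-efficient algorithms followed \citep{FR20,SX22}. The same rate is available from $\Pi_F$ alone. However, \citet[Lemma~6.1]{ADKLS12} also observed that $\Pi_F$ does not determine the difficulty of $F$: any $N$ policies that include the optimal one are induced by a class on which their algorithm has regret $O(\ln(N/\delta))$ with probability $1-\delta$. Their construction starts from the true reward function and makes all other regressors grossly wrong about it. Its guarantee thus covers one member of $F$, needs a finite class, and has no matching lower bound.

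Later work has gone in two directions. \citet{FRSX21} fix the policies and study the \emph{hardest} regressors that induce them with a gap, which leads to the disagreement coefficient and the star number. Another line fixes the regressors and asks for which true rewards the regret stays bounded \citep{LM14,HLS20,PTRLP21,TPL22}. In particular, \citet{PTRLP21} construct linear representations with constant regret, again starting from the true reward function.

We ask about the other extreme. \emph{Given a policy class $\Pi$, what is the smallest minimax regret of a class $F$ with $\Pi_F=\Pi$?} Here $F$ is chosen first, and any of its members may be the truth. To exclude classes in which mistakes cost nothing, every regressor must prefer its greedy action by a margin $\Delta$. To our knowledge this quantity has not been studied.

For atomless contexts, the answer is, up to universal constants,
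\begin{equation}\label{eq:intro}
 \Delta\cdot\inf\bigl\{\,w(S)^2+\epsilon T:\ \epsilon\ge0,\ S\text{ is an $\epsilon$-cover of }\Pi\,\bigr\},
\end{equation}
where $w$ is the Gaussian width and distance is the probability of disagreement. Over an infinite horizon it is $\Delta\,w(\Pi)^2$. No factor depending on $K$, $N$ or $T$ is hidden. For instance, a binary class of VC dimension $V$ has regressors with total regret $O(\Delta V)$, although even noiseless labels force $\Omega(\ln T)$ mistakes on thresholds. For a class of infinite width, no choice of regressors gives constant regret.

For the upper bound we add to each regressor an offset that is the same for all actions. This changes no policy and no gap, but it lets the reward of any action describe the optimal policy. The description has layers. Layer $n$ has $2^n$ bits and a share $\alpha_n$ of the signal power, so it becomes readable after about $2^n/\alpha_n$ rounds. Until then the learner errs at the rate $d_{n-1}$ left by the previous layer. The best shares give about $(\sum_n\sqrt{2^nd_{n-1}})^2$ mistakes, which the majorizing measure theorem \citep{Tal21} bounds by the squared width. The layering is the superposition coding of \citet{Cov72}; see \citet{KT17} for the related problem of sending a Gaussian source at an unknown noise level. The reading of a chain of nets as a code appears in \citet{CR23}.

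The lower bound is the main technical step. Counting one bit per reward is not enough (Section~\ref{sec:best} has an example). We use the fact that the rewards are i.i.d., so whatever can be learned from the first $t$ rounds is repeated in the next $t$. We show that this redundancy has a fixed total budget over all time scales, and convert the budget into a bound on the width. The conversion uses chaining with mutual information \citep{RZ16,AAV18} and is close to the rate--distortion integral of \citet{Liu25}. \citet{Zad26} relates the width to an integrated estimation error in the Gaussian additive model. That model is a fixed experiment, whereas our bound must hold for all regressor classes and for adaptively collected data.

Section~\ref{sec:setup} gives definitions. Sections~\ref{sec:algo} and~\ref{sec:upper} present and analyze the construction, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:best} derives a form of \eqref{eq:intro} that is also sharp in the range of the expected rewards. Section~\ref{sec:D} shows that our two uses of the context distribution, its lack of atoms and its role in choosing $F$, are both needed.

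\section{Problem Setup}\label{sec:setup}

Contexts lie in a standard Borel space $\X$ and have distribution $D$. The action set $\A$ has $K$ elements. Policies $\pi:\X\to\A$ and regressors $f:\X\times\A\to[0,1]$ are measurable, and ties are broken in a fixed order. Nature draws i.i.d.\ pairs $(x_t,r_t)$ with $x_t\sim D$ and $r_t:\A\to[0,1]$, such that $\E[r_t(a)\mid x_t]=f^*(x_t,a)$ for some $f^*\in F$. The learner knows $F$ and $D$. It sees $x_t$, chooses $a_t$, and then sees $r_t(a_t)$. Its regret and its number of mistakes are
\[
 \regret_T=\sum_{t=1}^T\bigl[f^*(x_t,\pi_{f^*}(x_t))-f^*(x_t,a_t)\bigr],
 \qquad
 M_T=\sum_{t=1}^T\one\{a_t\ne\pi_{f^*}(x_t)\}.
\]

A class $F$ \emph{realizes $\Pi$ with margin $\Delta$} if $\Pi_F=\Pi$ and $f(x,\pi_f(x))\ge f(x,a)+\Delta$ for all $f\in F$, all $x$ and all $a\ne\pi_f(x)$. In that case $\regret_T\ge\Delta M_T$. A regressor has \emph{amplitude $\sigma$} if its values lie in $[\frac12-\sigma,\frac12+\sigma]$, so $\sigma=\frac12$ is no restriction. For $0<\Delta\le\sigma\le\frac12$ and $T\in\{1,2,\dots,\infty\}$, we study
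\[
 \best_T=\inf_F\ \inf_{\text{algorithms}}\ \sup\ \E[\regret_T].
\]
The first infimum is over classes of amplitude $\sigma$ that realize $\Pi$ with margin $\Delta$. The supremum is over all $f^*\in F$ and all reward distributions with mean $f^*$.

The distance between policies is $d(\pi,\pi')=\Pr_{x\sim D}[\pi(x)\ne\pi'(x)]$. A set $S\subseteq\Pi$ is an \emph{$\epsilon$-cover} if each policy of $\Pi$ is within $\epsilon$ of some member of $S$. It is \emph{$\epsilon$-separated} if its members are at least $\epsilon$ apart. Since $1-d$ is the Gram kernel of the indicators $\one\{a=\pi(x)\}$, there is a centered Gaussian process $(G_\pi)$ with covariance $1-d$. It satisfies $\E(G_\pi-G_{\pi'})^2=2d(\pi,\pi')$. The \emph{Gaussian width} of a finite set of policies is
\[
 w(S)=\E\max_{\pi\in S}G_\pi .
\]
For infinite $S$ it is the supremum over finite subsets. Throughout, $C$ denotes a universal constant whose value may change, and $\asymp$ denotes equality up to such constants. Information is measured in nats.

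The upper bound uses the following assumption. The lower bound does not.

\begin{assumption}\label{ass}
$D$ has no atoms, and $\Pi$ has a finite $\epsilon$-cover for every $\epsilon>0$.
\end{assumption}

The second condition excludes only classes for which every $F$ with a margin has linear regret, by Theorem~\ref{thm:lower}.

\section{Algorithm}\label{sec:algo}

We show how to make a given class easy by shifting its regressors. Let $0<\eta\le\frac12$, and let $F_0$ be any class with $\Pi_{F_0}=\Pi$ and values in $[\eta,1-\eta]$ that is totally bounded in the norm $\|f\|^2=\sum_a\E_x f(x,a)^2$. No margin is needed here. Fix $\epsilon\ge0$ and an $\epsilon$-cover $S$ of finite width. If $w(S)=0$, then $S$ has diameter zero, and playing any member of $S$ makes at most $\epsilon T$ expected mistakes. So assume $w(S)>0$.

The majorizing measure theorem (Theorem~\ref{thm:mmt}) provides nonempty sets $S_n\subseteq S$ with $S_0=\{s_0\}$ and $|S_n|\le2^{2^n}$, and a number $\Gamma=Cw(S)$, such that
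\begin{equation}\label{eq:nets}
 \sum_{n\ge0}2^{n/2}\sqrt{d(s,S_n)}\le\Gamma\qquad\text{for all }s\in S.
\end{equation}
For each $\pi\in\Pi$, choose $s\in S$ with $d(\pi,s)\le\epsilon$. Let $s_n$ be a point of $S_n$ nearest to $s$, and put
\begin{equation}\label{eq:alpha}
 d_n=d(s,s_n)\quad(n\ge0),\qquad
 \alpha_n=\frac12\Bigl(2^{-n}+\frac{2^{(n-1)/2}\sqrt{d_{n-1}}}{\Gamma}\Bigr)\quad(n\ge1).
\end{equation}
These quantities depend on $\pi$. By \eqref{eq:nets}, $\sum_n\alpha_n\le1$.

Each pair $(n,v)$ with $n\ge1$ and $v\in S_n$ gets a \emph{carrier} $\xi_{n,v}:\X\to\{-1,1\}$. We require the carriers to be independent fair signs under $D$ and to satisfy
\begin{equation}\label{eq:carrier}
 \bigl|\E_x[f(x,\pi'(x))\,\xi_{n,v}(x)]\bigr|\le\frac{\eta\,2^{-n}}{10}
 \qquad\text{for all }f\in F_0,\ \pi'\in\Pi .
\end{equation}
Lemma~\ref{lem:carriers} in Appendix~\ref{app:carriers} shows that this is possible. The offsets and the new class are
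\begin{equation}\label{eq:F}
 h_\pi(x)=\sin\Bigl(\sum_{n\ge1}\sqrt{\alpha_n}\,\xi_{n,s_n}(x)\Bigr),
 \qquad
 F=\bigl\{(x,a)\mapsto f(x,a)+\eta\,h_{\pi_f}(x):\ f\in F_0\bigr\}.
\end{equation}
The series converges almost surely and in $L_2(D)$, and we set $h_\pi=0$ where it diverges. The sine keeps the offset bounded. Every regressor moves by at most $\eta$ and keeps its greedy policy and all of its gaps.

The learner, Chained Selection, correlates its rewards with the carriers and follows the finest approximation that it detects. It is deterministic and changes policy only $O(\ln T)$ times.

\begin{algorithm}[H]
\caption{Chained Selection}
\textbf{Input:} sets $S_n$, carriers $\xi_{n,v}$, offset size $\eta$.\\[2pt]
\textbf{Notation:} $m=\lceil\eta^{-2}\rceil$ and $\theta_{n,k}=2^{-n}/10+2\sqrt{(2^n+k)/2^k}$.\\[2pt]
\textbf{Algorithm:} Set $\hat\pi_0=s_0$. For epochs $k=0,1,2,\dots$:
\begin{enumerate}
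\item Play $a_t=\hat\pi_k(x_t)$ for $m2^k$ rounds.
\item For $1\le n\le k$ and $v\in S_n$, let $\hat c_{n,v}$ be the average of $r_t(a_t)\,\xi_{n,v}(x_t)$ over these rounds. The pair $(n,v)$ \emph{passes} if $\hat c_{n,v}>\eta\,\theta_{n,k}$.
\item Take a passing pair $(n,v)$ with the largest $n$ and set $\hat\pi_{k+1}=v$. If no pair passes, set $\hat\pi_{k+1}=s_0$.
\end{enumerate}
\end{algorithm}

\section{Regret Analysis}\label{sec:upper}

We bound the number of mistakes, which in turn bounds the regret.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, let $F$ be the class \eqref{eq:F}. For every $f^*\in F$, every reward distribution with mean $f^*$, and every $T$, Chained Selection satisfies
\[
 \E[M_T]\le C\,\frac{w(S)^2}{\eta^2}+\epsilon T .
\]
\end{theorem}

When $w(\Pi)<\infty$ we may take $S=\Pi$ and $\epsilon=0$. An arbitrarily small shift of $F_0$ then has bounded regret, uniformly over its members.

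\begin{proof}
Let $s$, $s_n$, $d_n$ and $\alpha_n$ be those of $\pi=\pi_{f^*}$, and put $\tau_n=2^{12}\cdot2^n/\alpha_n$. By the triangle inequality,
\begin{equation}\label{eq:sum}
 \E[M_T]\le\epsilon T+m\sum_{k\ge0}2^k\,\E\,d(\hat\pi_k,s).
\end{equation}
Call epoch $k$ good if both conclusions of Lemma~\ref{lem:epoch} below hold for it. The term $n=0$ of \eqref{eq:nets} shows that $S$ has diameter at most $2\Gamma^2$. Hence epoch $0$ and the epochs that follow bad epochs contribute at most
$2\Gamma^2(1+\sum_{k\ge0}2^{k+1}4^{-k})=10\Gamma^2$
to the sum in \eqref{eq:sum}.

If epoch $k$ is good, then $\hat\pi_{k+1}=s_n$ for some $n\ge0$ such that $(n+1,s_{n+1})$ did not pass. This forces $2^k<\tau_{n+1}$. So the epochs that follow good epochs contribute at most
\[
 \sum_{n\ge0}d_n\sum_{k:\,2^k<\tau_{n+1}}2^{k+1}
 \le4\sum_{n\ge0}d_n\tau_{n+1}
 \le2^{16}\,\Gamma\sum_{n\ge0}2^{n/2}\sqrt{d_n}
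 \le2^{16}\,\Gamma^2 .
\]
The second step uses $\alpha_{n+1}\ge2^{n/2}\sqrt{d_n}/(2\Gamma)$. The theorem follows from $m\le2/\eta^2$ and $\Gamma=Cw(S)$.
\end{proof}

\begin{lemma}\label{lem:epoch}
In epoch $k$, with probability at least $1-4^{-k}$:
\begin{enumerate}
\item No pair $(n,v)$ with $v\ne s_n$ passes.
\item The pair $(n,s_n)$ passes for every $n\ge1$ with $\tau_n\le2^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the earlier epochs. Each $\hat c_{n,v}$ is then an average of $m2^k$ i.i.d.\ variables in $[-1,1]$. By Hoeffding's inequality, it deviates from its mean by $2\eta\sqrt{(2^n+k)/2^k}$ or more with probability at most $2e^{-2(2^n+k)}$. The sum of these probabilities over all pairs is at most
$2e^{-2k}\sum_{n\ge1}(2/e^2)^{2^n}\le4^{-k}$.
Outside this event, \eqref{eq:carrier} gives
\[
 \bigl|\hat c_{n,v}-\eta\,\E_x[h_\pi\xi_{n,v}]\bigr|<\eta\,\theta_{n,k}
\]
for every tested pair. By Lemma~\ref{lem:corr} below, the first claim follows, and a tested pair $(n,s_n)$ passes whenever $\theta_{n,k}\le\sqrt{\alpha_n}/5$.

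Suppose $\tau_n\le2^k$, that is, $y:=2^{k-n}\alpha_n\ge2^{12}$. Then $n\le k$, so level $n$ is tested. Since $\alpha_n\ge2^{-n-1}\ge4^{-n}$, the first term of $\theta_{n,k}$ is at most $\sqrt{\alpha_n}/10$. The same bound on $\alpha_n$ gives $k\le\log_2y+2n+1$, and therefore
\[
 400\,(1+k2^{-n})\le1000+200\log_2y\le y .
\]
This says that the second term of $\theta_{n,k}$ is also at most $\sqrt{\alpha_n}/10$.
\end{proof}

\begin{lemma}\label{lem:corr}
We have $\E_x[h_\pi\xi_{n,v}]=0$ for $v\ne s_n$, and $\E_x[h_\pi\xi_{n,s_n}]\ge\frac25\sqrt{\alpha_n}$.
\end{lemma}

\begin{proof}
If $v\ne s_n$, then $\xi_{n,v}$ is a fair sign independent of $h_\pi$. For the other claim, write $h_\pi=\sin(\beta\xi+W)$ with $\beta=\sqrt{\alpha_n}\le1$ and $\xi=\xi_{n,s_n}$. Here $W$ is independent of $\xi$ and $\E W^2\le1$. Thus
\[
 \E[\xi\sin(\beta\xi+W)]=\sin\beta\cdot\E\cos W\ge\tfrac45\beta\,\bigl(1-\tfrac12\E W^2\bigr)\ge\tfrac25\beta .\qedhere
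\]
\end{proof}

\section{Lower bound}\label{sec:lower}

We now show that no other design does better. The regressors below are arbitrary. They may be noiseless, and they may hide information in suboptimal actions.

\begin{theorem}\label{thm:lower}
Let $D$ be any distribution, $\epsilon>0$, and $S$ a finite $\epsilon$-separated set of policies. For each $\pi\in S$, let $f_\pi$ be any regressor of amplitude $\sigma$ with greedy policy $\pi$. Suppose that an algorithm has $\E[M_T]\le R$ under Bernoulli rewards with mean $f_\pi$, for every $\pi\in S$. If $R\le\epsilon T/32$, then
\[
 \ln|S|\le16\sigma^2T\qquad\text{and}\qquad w(S)^2\le C\sigma^2R .
\]
In particular, $R\ge C^{-1}\min\{w(S)^2/\sigma^2,\ \epsilon T\}$ in all cases.
\end{theorem}

\begin{proof}
We may assume $|S|\ge2$, so that $\epsilon\le1$ and $R\le T$. Let $\omega$ be the random seed of the algorithm, and let
\[
 Z_t=(\omega,x_1,r_1(a_1),\dots,x_t,r_t(a_t))
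\]
be its transcript. Write $\pi^*$ for the true policy. A Bernoulli reward of amplitude $\sigma$ has divergence at most $4\sigma^2$ from a fair coin. Comparing with fair-coin rewards therefore gives, for every prior on $\pi^*$,
\begin{equation}\label{eq:rate}
 I(\pi^*;Z_t)\le4\sigma^2t .
\end{equation}

\emph{Estimating the policy.} In round $u$ the algorithm applies to $x_u$ a map $g_u:\X\to\A$ determined by $Z_{u-1}$. It errs with probability $\E\,d(g_u,\pi^*)$. The law of $g_1$ does not depend on $\pi^*$, so the triangle inequality shows that $S$ has diameter at most $2R$. In particular $R>0$.

Let $\hat\pi(Z_t)\in S$ minimize $\sum_{t/2<u\le t}d(g_u,\cdot)$. This sum has at least $t/2$ terms, so
\begin{equation}\label{eq:est}
 d(\hat\pi(Z_t),\pi^*)\le\frac4t\sum_{t/2<u\le t}d(g_u,\pi^*).
\end{equation}
Hence $\hat\pi(Z_T)\ne\pi^*$ with probability at most $4R/(\epsilon T)\le1/8$. Let $H_b$ be the binary entropy. Under the uniform prior, Fano's inequality gives
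$I(\pi^*;Z_T)\ge\frac78\ln|S|-H_b(\frac18)\ge\frac14\ln|S|$.
With \eqref{eq:rate}, this proves the first claim.

\emph{The prior.} From now on let $\pi^*=\argmax_{\pi\in S}G_\pi$, so that $w(S)=\E\,G_{\pi^*}$. Let $t_k=2^k\lceil R\rceil$, and let $\ell$ be the largest index with $t_\ell\le T$. For $0\le k\le\ell$, let $R_k$ be the expected number of mistakes in rounds $t_k/2<u\le t_k$. Also let
\[
 J_k=I(Z_{t_k};Z'_{t_k}),
\]
where the two transcripts come from runs that are independent given $\pi^*$. The blocks of rounds are disjoint. Together with Lemma~\ref{lem:budget} below, this gives
\begin{equation}\label{eq:budgets}
 \sum_{k=0}^\ell R_k\le R,\qquad\sum_{k=0}^\ell\frac{J_k}{t_k}\le720\,\sigma^2 .
\end{equation}

\emph{Removing irrelevant information.} The estimate $\hat\pi(Z_{t_k})$ is close to $\pi^*$, but it may carry much more than $J_k$ nats about $\pi^*$. We replace it as follows. Draw a transcript $Z$ of length $t_k$ under $\pi^*$. Draw $\pi'$ from the posterior given $Z$. Draw a fresh transcript $Z'$ of length $t_k$ under $\pi'$, and set $U_k=\hat\pi(Z')$.

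The triple $(\pi',Z,Z')$ is distributed as a true policy with two conditionally independent runs, so $I(Z;Z')=J_k$. Moreover, $\pi^*\to Z\to Z'\to U_k$ is a Markov chain. Each of the three steps in the path $\pi^*,\hat\pi(Z),\pi',U_k$ has expected length at most $4R_k/t_k$, by \eqref{eq:est}. Thus
\begin{equation}\label{eq:U}
 I(\pi^*;U_k)\le J_k,\qquad\E\,d(\pi^*,U_k)\le12R_k/t_k .
\end{equation}

\emph{Chaining.} Generate $U_0,\dots,U_\ell$ so that, given $\pi^*$, they are independent of each other and of $G$. Let $U_{-1}$ be a fixed element of $S$ and let $U_{\ell+1}=\pi^*$. By Lemma~\ref{lem:gauss} and data processing,
\[
 w(S)=\sum_{k=0}^{\ell+1}\E[G_{U_k}-G_{U_{k-1}}]\le2\sum_{k=0}^{\ell+1}\sqrt{b_k},
 \qquad b_k=\E\,d(U_k,U_{k-1})\cdot I(\pi^*;U_k,U_{k-1}).
\]
For the first term, the diameter bound and \eqref{eq:budgets} give
$b_0\le\min\{1,2R\}\cdot720\sigma^2\lceil R\rceil\le C\sigma^2R$.
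For the last term, $t_\ell>T/2$ gives $b_{\ell+1}\le(24R/T)\ln|S|\le C\sigma^2R$. For $1\le k\le\ell$, conditional independence and \eqref{eq:U} give
\[
 b_k\le12(R_k+2R_{k-1})\cdot\frac{J_k+J_{k-1}}{t_k}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:budgets},
\[
 \sum_{k=1}^\ell\sqrt{b_k}\le\sqrt{36R}\,\sqrt{\tfrac32\cdot720\,\sigma^2}.
\]
Altogether $w(S)\le C\sigma\sqrt R$.
\end{proof}

It remains to prove the budget on the $J_k$. We compare the learner with an observer who always sees the reward of the optimal action. Define
\[
 Y_t=\bigl(x_u,\,r_u(\pi^*(x_u))\bigr)_{u\le t},\qquad I_t=I(\pi^*;Y_t).
\]
The observer's data are i.i.d.\ given $\pi^*$, and $I_t\le4\sigma^2t$ as in \eqref{eq:rate}. The information shared by two such samples is $2I_t-I_{2t}$, the predictive information of \citet{BNT01}.

\begin{lemma}\label{lem:budget}
In the setting of Theorem~\ref{thm:lower}, $\sum_{k=0}^\ell J_k/t_k\le720\,\sigma^2$ for every prior on $S$.
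\end{lemma}

\begin{proof}
The two runs are independent given $\pi^*$, so
$J_k=2I(\pi^*;Z_{t_k})-I(\pi^*;Z_{t_k},Z'_{t_k})$.
The pair $(Z_{t_k},Z'_{t_k})$ is the transcript of an algorithm that restarts once with a fresh seed. That algorithm runs for $2t_k=t_{k+1}$ rounds and makes at most $2R$ expected mistakes. Applying Lemma~\ref{lem:passive} below to both terms gives
$J_k\le2I_{t_k}-I_{t_{k+1}}+208\sigma^2\sqrt{t_kR}$.
Since $R/t_k\le2^{-k}$,
\[
 \frac{J_k}{t_k}\le2\Bigl(\frac{I_{t_k}}{t_k}-\frac{I_{t_{k+1}}}{t_{k+1}}\Bigr)+208\,\sigma^2\,2^{-k/2}.
\]
The first terms telescope to at most $2I_{t_0}/t_0\le8\sigma^2$. The second terms sum to at most $711\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:passive}
Fix any prior on $S$. If an algorithm makes at most $R$ expected mistakes in $t$ rounds, then
\[
 |I(\pi^*;Z_t)-I_t|\le52\,\sigma^2\sqrt{tR}.
\]
\end{lemma}

The second case of the proof follows the approach of \citet{PW16} to the continuity of entropy.

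\begin{proof}
We may assume $R\le t$. The seed is independent of $(\pi^*,Y_t)$, so $I_t=I(\pi^*;\omega,Y_t)$.

Suppose first that $\sigma\ge1/4$. Let $e_u=\one\{r_u(a_u)\ne r_u(\pi^*(x_u))\}$ and $q_u=\E e_u$, so that $\sum_uq_u\le R$. Given $e=(e_1,\dots,e_t)$, the variables $Z_t$ and $(\omega,Y_t)$ determine each other. Their informations about $\pi^*$ therefore differ by at most the entropy of $e$. Since $H_b(q)\le2\sqrt q$, this entropy is at most
$2\sum_u\sqrt{q_u}\le2\sqrt{tR}\le32\sigma^2\sqrt{tR}$.

Now suppose $\sigma<1/4$. Let $P_\pi$ and $Q_\pi$ be the laws of $Z_t$ and $(\omega,Y_t)$ given $\pi^*=\pi$. They live on the same space. Let $\bar P$ and $\bar Q$ be their mixtures under the prior, and put
\[
 \kappa_\pi=\KL(P_\pi\|Q_\pi),\qquad\iota_\pi=\ln(dQ_\pi/d\bar Q).
\]
In the chain rule for $\kappa_\pi$ only mistakes contribute, each at most $(2\sigma)^2/(3/16)\le22\sigma^2$. Hence $\E\kappa_{\pi^*}\le22\sigma^2R$. Expanding
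$\ln\frac{dP_\pi}{d\bar P}=\ln\frac{dP_\pi}{dQ_\pi}+\iota_\pi-\ln\frac{d\bar P}{d\bar Q}$
yields
\[
 I(\pi^*;Z_t)-I_t=\bigl[\E\kappa_{\pi^*}-\KL(\bar P\|\bar Q)\bigr]+\E\int\iota_{\pi^*}\,d(P_{\pi^*}-Q_{\pi^*}).
\]
By convexity of the divergence, the bracket lies in $[0,22\sigma^2R]$.

The function $\iota_\pi$ does not depend on $\omega$. Changing one context--reward pair changes the likelihood of each policy by a factor of at most $\frac{1+2\sigma}{1-2\sigma}$. It therefore changes $\iota_\pi$ by at most $2\ln\frac{1+2\sigma}{1-2\sigma}\le9\sigma$. The pairs are independent under $Q_\pi$, so Lemma~\ref{lem:transport} bounds the integral in absolute value by $\sqrt{81\sigma^2t\kappa_\pi/2}$. By Jensen's inequality, the expectation of this bound is at most $30\sigma^2\sqrt{tR}$. Adding the two parts and using $R\le\sqrt{tR}$ completes the proof.
\end{proof}

\section{Analysis of the best case}\label{sec:best}

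The two bounds match, which answers the question of the introduction.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $0<\Delta\le\sigma\le\frac12$ and all finite $T$,
\[
 \best_T\asymp\Delta\cdot\inf_{\epsilon,S}\Bigl\{\frac{w(S)^2}{\sigma^2}+\epsilon T\Bigr\},
 \qquad\text{and}\qquad
 \best_\infty\asymp\frac{\Delta\,w(\Pi)^2}{\sigma^2}.
\]
The infimum is over $\epsilon\ge0$ and $\epsilon$-covers $S$ of $\Pi$. Both lower bounds hold without Assumption~\ref{ass}.
\end{theorem}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with $\eta=\sigma/2$ to the class $F_0$ of regressors
$\frac12-\frac\Delta2+\Delta\one\{a=\pi(x)\}$, $\pi\in\Pi$.
This class is totally bounded because $\Pi$ is. The shifted class has amplitude $\sigma$, and its regret is exactly $\Delta M_T$. For $T=\infty$, take $S=\Pi$ and $\epsilon=0$.

For the lower bounds, fix an admissible $F$ and an algorithm, and choose one $f_\pi\in F$ for each $\pi\in\Pi$. Let $R$ be the supremum of $\E[M_T]$ over the corresponding Bernoulli instances. The worst-case regret is at least $\Delta R$.

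Let $T$ be finite and $\epsilon>32R/T$. By Theorem~\ref{thm:lower}, the $\epsilon$-separated subsets of $\Pi$ have bounded size. A largest one, $S$, is an $\epsilon$-cover, and it satisfies $w(S)^2/\sigma^2\le CR$. Letting $\epsilon\downarrow32R/T$ shows that the infimum is at most $(C+32)R$.

Let $T=\infty$ and $R<\infty$. Take a finite subset of $\Pi$ and discard duplicates at distance zero, which does not change its width. The remaining set is $\epsilon$-separated for some $\epsilon>0$. Theorem~\ref{thm:lower}, at any horizon above $32R/\epsilon$, bounds its squared width by $C\sigma^2R$.
\end{proof}

We illustrate the theorem with $\sigma=\frac12$ and atomless $D$.

\paragraph{Finite classes.} Each $G_\pi$ has unit variance, so $w(\Pi)^2\le2\ln N$ for $N$ policies. The constant regret of \citet{ADKLS12} can therefore be had in expectation, over an infinite horizon, and for all members of one class at once. The order $\ln N$ cannot be improved in general. Split $\X$ into $j$ cells of equal mass and take all $N=K^j$ policies that are constant on cells. Then $w(\Pi)$ is $\sqrt j$ times the expected maximum of $K$ independent standard Gaussians, so $\best_\infty\asymp\Delta\ln N$.

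\paragraph{Infinite classes.} For two actions and VC dimension $V$, Dudley's entropy bound gives $w(\Pi)^2\le CV$. Hence $\best_\infty\le C\Delta V$. Next suppose that the logarithm of the $\epsilon$-covering number is $\Theta(\epsilon^{-p})$. For $p<1$ the width is finite and the regret is bounded. For $p>1$, the bounds of Dudley and Sudakov \citep[Chapter~2]{Tal21} show that a maximal $\epsilon$-separated set has squared width $\Theta(\epsilon^{1-p})$. Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\epsilon=T^{-1/p}$ then give $\best_T=\Theta(\Delta T^{1-1/p})$.

\paragraph{Rewards are weaker than one bit per round.} Split $\X$ into cells of mass $q_i\propto(i\ln(i+1))^{-2}$, $i\ge1$, and take all binary policies that are constant on cells. Suppose a teacher announces the correct action for cell $i$ after round $i$. The learner then makes at most $\sum_iiq_i<\infty$ expected mistakes in total.

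No regressor class can match this. The policies that vary only on the first $j$ cells have width $\Theta(\sum_{i\le j}\sqrt{q_i})=\Theta(\ln\ln j)$. They are $q_j$-separated and form an $O(1/j)$-cover. Taking $j=T$ in the upper bound and $j=\lceil T^{1/4}\rceil$ in the lower bound gives $\best_T=\Theta(\Delta(\ln\ln T)^2)$.

\section{The dependence on $D$}\label{sec:D}

Our class $F$ does not depend on the truth, but it does depend on $D$. Asking one class to serve all context distributions changes the criterion for constant regret. Say that $\Pi$ has \emph{finite Littlestone dimension} if each of the $K$ binary classes $\Pi_a=\{x\mapsto\one\{\pi(x)=a\}:\pi\in\Pi\}$ does.

\begin{theorem}\label{thm:free}
If $\Pi$ has finite Littlestone dimension, then some class realizing $\Pi$ with margin $1$ admits regret bounded uniformly in $D$, $T$ and $f^*$. Otherwise, for every $F$ realizing $\Pi$ with margin $\Delta$ and every $T$, there is a $D$ under which every algorithm has expected regret at least $\frac\Delta4\ln(1+T/2)$ for some $f^*\in F$.
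\end{theorem}

\begin{proof}
For the first claim, use the regressors $\one\{a=\pi(x)\}$. The reward then tells the learner whether it was right. If the correct action were revealed, running the algorithm of \citet{Lit88} for each $\Pi_a$ would give at most $B$ mistakes on any context sequence, where $B$ is the sum of the $K$ dimensions. \citet{AL99} show that a mistake bound $B$ with revealed labels implies a mistake bound $O(BK\ln K)$ with right-or-wrong feedback.

For the second claim we use a Ramsey argument in the manner of \citet{ALMM19}. Some $\Pi_a$ has infinite Littlestone dimension. By a theorem of Shelah \citep[see][Theorem~3]{ALMM19}, for every $n$ there are contexts $z_1,\dots,z_n$ and policies $\pi_1,\dots,\pi_n$ such that $\pi_i(z_j)=a$ if and only if $i\le j$. Choose $f_i\in F$ with greedy policy $\pi_i$, and fix an integer $m$.

Color each pair $i<j$ by the action $\pi_j(z_i)$ and by the vectors $f_i(z_j,\cdot)$ and $f_j(z_i,\cdot)$, rounded down to multiples of $1/m$. The number of colors does not depend on $n$. For large $n$, Ramsey's theorem gives $2m$ indices whose pairs all have one color. Among them, keep the policies in odd positions and the contexts in even positions, and renumber each from $1$ to $m$. There are then an action $b\ne a$ and vectors $\mu^+,\mu^-$ with the following properties:
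\begin{itemize}
\item If $i\le j$, then $\pi_i(z_j)=a$ and $f_i(z_j,\cdot)$ is within $1/m$ of $\mu^+$ in every coordinate.
\item If $i>j$, then $\pi_i(z_j)=b$ and $f_i(z_j,\cdot)$ is within $1/m$ of $\mu^-$ in every coordinate.
\end{itemize}

Let $D$ be uniform on $z_1,\dots,z_m$. Draw $\vartheta,u_1,u_2,\dots$ independently and uniformly from $(0,1]$. Take $f^*=f_{\lceil m\vartheta\rceil}$ and $x_t=z_{\lceil mu_t\rceil}$, with Bernoulli rewards. Consider also an idealized game in which the correct action and the means are $(a,\mu^+)$ if $\vartheta\le u_t$ and $(b,\mu^-)$ otherwise. The two games can be coupled to agree for $T$ rounds, except with probability $2T/m$.

In the idealized game, rewards reveal nothing about $\vartheta$ beyond the comparisons $\one\{\vartheta\le u_t\}$. Give the learner these comparisons and the numbers $u_t$. Before round $t$, the posterior of $\vartheta$ is uniform on one of the intervals cut out by $u_1,\dots,u_{t-1}$. The length $L$ of this interval has mean $2/(t+1)$, and any rule errs in round $t$ with probability at least $\E[L]/4$. The expected number of mistakes in the real game is therefore at least
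\[
 \sum_{t=1}^T\frac1{2(t+1)}-\frac{2T^2}m\ \ge\ \frac12\ln(1+T/2)-\frac{2T^2}m .
\]
Taking $m$ large proves the claim.
\end{proof}

For thresholds on $[0,1]$, the hard $D$ can be given a density. Replace each $z_j$ by a set of positive Lebesgue measure, lying between consecutive thresholds, on which the rounded values of $f_1,\dots,f_n$ are constant. The proof is otherwise unchanged. So thresholds have an easy regressor class for each atomless $D$, but no single class has regret bounded uniformly over such $D$.

Atoms are a separate obstacle, even when $F$ may depend on $D$.

\begin{theorem}\label{thm:atoms}
Let $\X=\{1,2,\dots\}$ and $D(i)\propto i^{-3}$, and let $\Pi$ consist of all binary policies. Then $w(\Pi)<\infty$, but every $F$ realizing $\Pi$ with margin $\Delta$ has minimax regret $\Omega(\Delta T^{1/3})$.
\end{theorem}

\begin{proof}
The width is a constant times $\sum_i\sqrt{D(i)}$, which is finite. Choose one regressor for each policy and use Bernoulli rewards. Let $\pi^*(1),\dots,\pi^*(j)$ be independent and uniform, and fix the other values.

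Given the seed and the contexts, the counts of (context, action, reward) triples form a sufficient statistic for $\pi^*$. A context seen $n$ times has at most $(1+n)^3$ possible count vectors. By independence of the coordinates and Jensen's inequality,
\[
 \sum_{i\le j}I(\pi^*(i);Z_T)\le I(\pi^*;Z_T)\le3\sum_{i\ge1}\ln(1+TD(i))\le CT^{1/3}.
\]
Take $j=\lceil20CT^{1/3}\rceil$. At least half of the indices $i\le j$ then have $I(\pi^*(i);Z_T)\le0.1$. By Fano's inequality, any guess of such a coordinate is wrong with probability at least $1/4$. Every round is thus a mistake with probability at least $jD(j)/8=\Omega(T^{-2/3})$.
\end{proof}

\section{Conclusion}

With atomless contexts, the squared Gaussian width of a policy class measures the regret that remains under the most favorable choice of regressors. It is a lower bound for every class that realizes the policies with a margin, and action-independent offsets suffice to attain it.

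Several questions remain. Our offsets are designed for the purpose, and we do not claim that they occur in applications or that Chained Selection is computationally efficient. It would be interesting to know whether a least-squares method can attain the same bound. When the width is infinite, our class $F$ depends on the horizon, and we have not determined the cost of using one class for all horizons. Finally, Theorem~\ref{thm:atoms} shows that a characterization for distributions with atoms must also account for how much information a repeated context can carry.

\appendix

\section{Existence of the Carriers}\label{app:carriers}

\begin{lemma}\label{lem:carriers}
Under Assumption~\ref{ass}, there are independent fair signs $\xi_{n,v}$ on $(\X,D)$ that satisfy \eqref{eq:carrier}.
\end{lemma}

\begin{proof}
An atomless probability space carries a uniform random variable. Its binary digits give independent fair signs $\xi_1,\xi_2,\dots$, which are orthonormal in $L_2(D)$. By Bessel's inequality, $\E_x[g\,\xi_j]\to0$ for every $g\in L_2(D)$. These linear functionals have norm one, so the convergence is uniform on totally bounded sets.

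The set of functions $x\mapsto f(x,\pi(x))$ with $f\in F_0$ and $\pi\in\Pi$ is totally bounded, because
\[
 \|f(\cdot,\pi(\cdot))-f'(\cdot,\pi'(\cdot))\|_{L_2(D)}\le\|f-f'\|+\sqrt{d(\pi,\pi')}.
\]
Enumerate the countably many pairs $(n,v)$. Assign to each an unused $\xi_j$ whose index is large enough for \eqref{eq:carrier} to hold.
\end{proof}

\section{Chaining and Information Inequalities}

\begin{theorem}[see Theorem 2.10.1 of \citealp{Tal21}]\label{thm:mmt}
Let $(G_s)_{s\in S}$ be a centered Gaussian process, and let $\rho(s,s')^2=\E(G_s-G_{s'})^2$. Suppose that $w=\sup_{S'\subseteq S\text{ finite}}\E\max_{s\in S'}G_s$ is finite. Then there are nonempty sets $S_n\subseteq S$ with $|S_0|=1$ and $|S_n|\le2^{2^n}$ such that
$\sum_{n\ge0}2^{n/2}\rho(s,S_n)\le Cw$ for all $s\in S$.
\end{theorem}

\begin{lemma}[see Chapters 4 and 6 of \citealp{BLM13}]\label{lem:transport}
Suppose that $\ln\E_Qe^{\lambda(\phi-\E_Q\phi)}\le\lambda^2\nu/2$ for all real $\lambda$. Then for every $P$,
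\[
 |\E_P\phi-\E_Q\phi|\le\sqrt{2\nu\,\KL(P\|Q)} .
\]
The hypothesis holds with $\nu=tc^2/4$ if $\phi$ is a function of $t$ variables that are independent under $Q$, and changing one variable changes $\phi$ by at most $c$.
\end{lemma}

The next lemma is a form of the selection bound of \citet{RZ16}.

\begin{lemma}\label{lem:gauss}
Let $S$ be a finite set of policies, and let $U,V$ be random elements of $S$ jointly distributed with $G=(G_\pi)_{\pi\in S}$. Then
$\E[G_U-G_V]\le2\sqrt{\E\,d(U,V)\cdot I(G;U,V)}$.
\end{lemma}

\begin{proof}
For fixed $u$ and $v$, the variable $G_u-G_v$ is a centered Gaussian with variance $2d(u,v)$. Lemma~\ref{lem:transport} gives
\[
 \E[G_u-G_v\mid U=u,V=v]\le2\sqrt{d(u,v)\,\KL(P_{G\mid U=u,V=v}\|P_G)} .
\]
Average over $(u,v)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
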